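# Almost Every Transformer Is Insensitive on Almost Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer norm without a stabilizing constant lets transformers express sensitive Boolean functions, but randomly chosen parameters do not seem to use this ability. Kövér et al. (2026) proved that almost every transformer has polynomially many sensitivity-zero strings of each large length $N$, and asked whether the number is exponential. We show that it is $(1-o(1))2^N$, for every depth and every width $D\ge3$. For $D\ge4$, the fraction of exceptional strings is at most $\exp(-N^{(D-3)/(D-1)-o(1)})$, and this exponent is optimal over bounded positional encodings. We then show that a margin removes the exceptions altogether: outside a single null set of parameters, a transformer that classifies all strings with a margin has exactly $2^N$ sensitivity-zero strings for all large $N$. With sinusoidal positional encodings, its language must be finite or cofinite.

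## 1 Introduction

An expressivity result supplies one parameter setting that computes a given function. It does not say how large the set of such settings is. That question matters for learning, and layer norm makes it delicate.

If the layer-norm constant $\epsilon$ is positive, one bit of a length-$N$ input moves the output by $O(1/N)$ (Hahn, 2020). If $\epsilon=0$, normalization can amplify this small change, and a transformer can recognize PARITY with high confidence (Chiang & Cholak, 2022). Nevertheless, random and trained transformers favor functions of low sensitivity (Bhattamishra et al., 2023), and Hahn & Rofin (2024) showed that sensitive solutions are fragile under parameter perturbations.

The closest work to ours is that of Kövér et al. (2026). Their main theorem (Thm. 4.5) says that, for $\epsilon=0$, almost every transformer of width $D$ and depth $L$ has at least $N^{(D-1)/(2L)-5}$ sensitivity-zero strings at all large lengths. This bound grows only when $D>10L+1$, and it covers a vanishing fraction of the inputs. They leave exponential growth open, and they conjecture that MAJORITY is recognized on a set of positive measure. Zhu & Chiang (2026) subsequently computed solution volumes for four particular tasks, including a vanishing volume for MAJORITY. Their model has one layer, length-scaled attention, and no layer norm.

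We work in the model of Kövér et al. and consider two cases, summarized in Tab. 1.

| Result | Assumptions | Insensitive strings of length $N$ |
|---|---|---|
| Kövér et al. (2026) | | $N^{(D-1)/(2L)-5}$ |
| Thm. 3.4(i) | $D\ge4$ | $2^N\big(1-\exp(-N^{(D-3)/(D-1)-o(1)})\big)$ |
| Thm. 3.4(ii) | $D=3$ | $2^N(1-N^{-1+o(1)})$ |
| Thm. 3.4(iii) | $D\ge3$, sinusoidal or no encoding | $2^N(1-e^{-cN})$ |
| Thm. 4.4 | $D\ge3$, all strings classified with a margin | $2^N$ |

*Table 1. Lower bounds on the number of stable strings (Def. 2.1), for almost every parameter vector and all large $N$. Our bounds hold at every depth.*

In the first case (§3), we assume nothing about what the transformer recognizes. Earlier analyses multiply, over the layers, the largest normalizer at any position. We use an averaged blowup, which has finite moments of every order below $D-1$ regardless of depth. We also evaluate it on a single averaged input, which avoids a union bound over strings. A construction shows that the resulting exponents cannot be improved (Thm. 3.5).

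In the second case (§4), the transformer classifies every string with a margin. Our main result is that, up to a null set, its decision on long strings then depends only on their length. This does not follow from bounding the solution volume of each language, since there are uncountably many languages. The proof uses Lebesgue's density theorem to replace the layers, from last to first, by Lipschitz maps that preserve every decision.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and put $d=D-1$. Let $U\subset\mathbb R^D$ be the $d$-dimensional space orthogonal to the all-ones vector $\mathbf 1$, let $P$ be the orthogonal projection onto $U$, and let $\lambda$ be Lebesgue measure on $U$. The mean of a function over a ball $B\subset U$ is denoted $\operatorname{avg}_B$. The image of a measure $\mu$ under a map $\tau$ is $\tau_\#\mu$.

### 2.1 Boolean Functions

For $x\in\{0,1\}^N$, the string $x^{\oplus n}$ is $x$ with bit $n$ flipped; we call it a **neighbor** of $x$. The **sensitivity** of $f_N\colon\{0,1\}^N\to\{0,1\}$ at $x$ is the number of neighbors on which $f_N$ differs from $f_N(x)$. We write $K_0(N)$ for the number of strings of sensitivity zero. Thus $K_0(N)=2^N$ exactly when $f_N$ is constant.

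### 2.2 Transformers

Fix a symbol representation $e\colon\{0,1,\mathrm{EOS}\}\to\mathbb R^D$ and a bounded positional encoding $p\colon\mathbb N\to\mathbb R^D$. Boundedness is also used by Kövér et al., whose constants are independent of $N$. We call $p$ **standard** if it is zero or is the sinusoidal encoding of Vaswani et al. (2017):
$$p(n)=(\sin n\alpha_j,\ \cos n\alpha_j)_{0\le j<D/2},\qquad \alpha_j=10000^{-2j/D},\quad D\text{ even}.$$

On input $x\in\{0,1\}^N$, put $x_{N+1}=\mathrm{EOS}$ and $y_n^0=e(x_n)+p(n)$. For $1\le\ell\le L$, layer $\ell$ has $H$ heads and computes
$$c_n^{\ell h}=\sum_{m=1}^{N+1}\operatorname{softmax}_m\!\big((K^{\ell h}y_m^{\ell-1})^\top Q^{\ell h}y_n^{\ell-1}\big)\,V^{\ell h}y_m^{\ell-1},$$
$$y_n^\ell=\operatorname{LN}\Big(P\Big[y_n^{\ell-1}+W_2^\ell\operatorname{ReLU}\Big(W_1^\ell\sum_{h}c_n^{\ell h}+\phi_1^\ell\Big)+\phi_2^\ell\Big]\Big).$$
All matrices are $D\times D$, and $\operatorname{LN}(u)=\sqrt D\,u/|u|$ for $u\in U$. This is layer norm with $\epsilon=0$. The output is
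$$T(\theta,x)=w^\top y_{N+1}^L+\omega,$$
where $\theta\in\mathbb R^M$ lists the matrices, the biases, $w$ and $\omega$.

We set $\operatorname{LN}(0)=0$. This convention matters only on a null set: for a given string, position and layer, and given the other parameters, just one value of $P\phi_2^\ell$ produces the zero vector.

### 2.3 Language Recognition

At **margin** $\xi>0$, the transformer accepts $x$ if $T(\theta,x)\ge\xi$, rejects it if $T(\theta,x)\le-\xi$, and otherwise leaves it unclassified. It **recognizes** a Boolean function, or a language, if it gives the correct decision on every input.

**Definition 2.1.** A string $x\in\{0,1\}^N$ is **$\xi$-stable** if $|T(\theta,x)-T(\theta,x^{\oplus n})|<2\xi$ for all $n\le N$. We write $\operatorname{uns}_\xi(\theta,N)$ for the fraction of length-$N$ strings that are not $\xi$-stable.

If the transformer recognizes $f_N$ at margin $\xi$, every $\xi$-stable string has sensitivity zero under $f_N$. Stability also makes sense when some strings are unclassified. It is the property that the proof of Kövér et al. establishes for the strings counted in their theorem.

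### 2.4 Parameterization

Following Hahn & Rofin (2024) and Kövér et al. (2026), we use the randomness of the biases that precede normalization. An orthogonal change of coordinates writes $\theta=(\psi,b_1,\dots,b_L)$, where $b_\ell=P\phi_2^\ell\in U$ and $\psi$ holds everything else.

"Almost every" refers to Lebesgue measure on $\mathbb R^M$. The events in our theorems are Borel, so by Fubini's theorem it suffices to fix $\psi$ and prove them for almost every $(b_1,\dots,b_L)$. Unless stated otherwise, constants depend only on $\psi$, $e$, $p$ and the architecture.

To treat all lengths together, we view attention as acting on probability measures (Vuckovic et al., 2020; Castin et al., 2024). Let $\mathcal B\subset\mathbb R^D$ be a closed ball about $0$, of radius $R\ge\sqrt D$, that contains every $e(a)+p(n)$.

A **state** is a pair $s=(y,\mu)$, where $y\in\mathcal B$ and $\mu$ is a probability measure on $\mathcal B$. It is **finite** if $\mu$ has finite support. We use the metric
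$$\rho\big((y,\mu),(y',\mu')\big)=|y-y'|+\mathcal W(\mu,\mu'),$$
where $\mathcal W(\mu,\mu')$ is the minimum of $\int|u-u'|\,d\Pi$ over couplings $\Pi$ of $\mu$ and $\mu'$. A string $x$ has the state
$$s(x)=(y_{N+1}^0,\mu_x),\qquad \mu_x=\frac1{N+1}\sum_{n=1}^{N+1}\delta_{y_n^0}.$$

Put $a^{\ell h}(u,v)=\exp\big((K^{\ell h}v)^\top Q^{\ell h}u\big)$, and collect the attention integrands in
$$\varphi_\ell(u,v)=\big(a^{\ell h}(u,v),\ a^{\ell h}(u,v)\,v\big)_{h\le H}.$$
Define
$$g_\ell(u,\mu)=P\Big[u+W_2^\ell\operatorname{ReLU}\Big(W_1^\ell\sum_hV^{\ell h}\frac{\int a^{\ell h}(u,v)\,v\,d\mu(v)}{\int a^{\ell h}(u,v)\,d\mu(v)}+\phi_1^\ell\Big)\Big].\tag{1}$$
This function depends on the parameters only through $\psi$. Layer $\ell$ with bias $b$ acts on states by
$$\Phi_b^\ell(y,\mu)=(\tau(y),\tau_\#\mu),\qquad\text{where }\tau(u)=\operatorname{LN}(g_\ell(u,\mu)+b).$$
Let $T(\theta,s)$ be the read-out applied to the first component of $\Phi^L_{b_L}\cdots\Phi^1_{b_1}s$. Then $T(\theta,s(x))=T(\theta,x)$.

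We need two standard estimates. App. A includes their proofs.

**Lemma 2.2.** There is a constant $\Lambda$ such that, for all $\ell,u,u',\mu,\mu'$,
$$|g_\ell(u,\mu)-g_\ell(u',\mu')|\le\Lambda\big(|u-u'|+\mathcal W(\mu,\mu')\big),\tag{2}$$
$$|g_\ell(u,\mu)-g_\ell(u,\mu')|\le\Lambda\Big|\int\varphi_\ell(u,\cdot)\,d(\mu-\mu')\Big|.\tag{3}$$

**Lemma 2.3.** For $u,v\in U$ with $u\ne0$,
$$|\operatorname{LN}(u)-\operatorname{LN}(v)|\le2\sqrt D\,\frac{|u-v|}{|u|}.\tag{4}$$
If $B\subset U$ is a ball of radius $r$, $A\subseteq B$ has measure $\eta\lambda(B)$, and $0<q<d$, then for every $g\in U$,
$$\frac1{\lambda(B)}\int_A\frac{db}{|g+b|^q}\le\frac d{d-q}\,\eta^{1-q/d}\,r^{-q}.\tag{5}$$

### 2.5 Averaged Blowup

Fix $\theta$ and a state $s=(y,\mu)$. The **token maps** $\tau_\ell$ of $s$ follow an input vector through the layers. Starting from $\tau_0(u)=u$, set
$$G_\ell(u)=g_\ell\big(\tau_{\ell-1}(u),(\tau_{\ell-1})_\#\mu\big),\qquad \tau_\ell(u)=\operatorname{LN}(G_\ell(u)+b_\ell),\qquad z_\ell(u)=\frac1{|G_\ell(u)+b_\ell|}.$$
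A finite state is **regular** if every $z_\ell$ is finite on $\{y\}\cup\operatorname{supp}\mu$. Any fixed finite state is regular for almost every choice of biases.

**Definition 2.4.** Put $\beta_0=1$ and
$$\beta_\ell(u)=(1+z_\ell(u))\Big(\beta_{\ell-1}(u)+\int\beta_{\ell-1}\,d\mu\Big).$$
The **averaged blowup** of $s$ is $\beta(s)=\beta_L(y)$.

## 3 Sensitivity Without a Margin Assumption

We compare every input of length $N$ with one reference state,
$$\bar s_N=(y^0_{N+1},\bar\mu_N),\qquad \bar\mu_N=2^{-N}\sum_{x\in\{0,1\}^N}\mu_x.$$
Each bit takes each value with probability $1/2$, so $\mu_x\le2\bar\mu_N$ for every $x$. Proofs for this section are in Apps. B and C.

**The blowup of one state controls the output on others.** For a state $s=(y,\mu)$ with token maps $\tau_\ell$, define the discrepancy of a probability measure $\mu'$ by
$$\Delta_s(\mu')=\max_{1\le\ell\le L}\ \sup_{u\in\mathcal B}\Big|\int\varphi_\ell\big(u,\tau_{\ell-1}(v)\big)\,d(\mu'-\mu)(v)\Big|.$$

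**Lemma 3.1.** There is a constant $C_0$ with the following property. Let $s=(y,\mu)$ be regular, and suppose $\mu'\le2\mu+\sigma$ for a nonnegative measure $\sigma$ of mass $m$. Then
$$|T(\theta,(y,\mu'))-T(\theta,s)|\le C_0\,\beta(s)\,\big(\Delta_s(\mu')+m\big).$$

The normalizers of $(y,\mu')$ do not appear in this bound.

**Depth does not reduce the number of finite moments.** Each layer brings an independent bias, so we can integrate the layers one at a time.

**Lemma 3.2.** Let $b_1,\dots,b_L$ be independent and uniform on unit balls of $U$ with arbitrary centers. For $1\le q<d$ there is a constant $C_q$ such that $\mathbb E\,\beta(s)^q\le C_q$ for every fixed finite state $s$.

**The discrepancy is small on most strings.** The next lemma is a routine concentration estimate. For related work on the convergence of attention to its mean-field value, see Bohbot et al. (2025).

**Lemma 3.3.** There are constants $C,c>0$ such that, for all biases, all $N$ and all $0<t\le1$, the fraction of $x\in\{0,1\}^N$ with $\Delta_{\bar s_N}(\mu_x)>t$ is at most $Ct^{-D}\exp(-cNt^2)$.

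**Almost all strings are stable.** Lem. 3.2 and the Borel–Cantelli lemma give $\beta(\bar s_N)\le N^{1/d+o(1)}$. We can therefore afford $t=N^{-1/d-o(1)}$ in Lem. 3.3, which produces the exponent $1-2/d$.

**Theorem 3.4.** Let $D\ge3$ and $L,H\ge1$. For almost every $\theta$ and all $\xi,\gamma>0$, the following hold for all sufficiently large $N$.

(i) If $D\ge4$, then $\operatorname{uns}_\xi(\theta,N)\le\exp\big(-N^{\frac{D-3}{D-1}-\gamma}\big)$.

(ii) If $D=3$, then $\operatorname{uns}_\xi(\theta,N)\le N^{-1+\gamma}$.

(iii) If $p$ is standard, then $\operatorname{uns}_\xi(\theta,N)\le\exp(-cN)$, where $c=c(\theta,\xi)>0$.

**The exponents are optimal.** The encoding of the EOS position can bring the transformer within $N^{-1/d}$ of a zero-variance point at infinitely many lengths. At those lengths, enough strings come close to that point to match (i) and (ii).

**Theorem 3.5.** For all $D\ge3$, $L,H\ge1$ and $\xi>0$, there are a symbol representation, a bounded positional encoding, and a positive-measure set of parameters $\theta$ such that, for some $C=C(\theta)$ and infinitely many $N$,
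$$\operatorname{uns}_\xi(\theta,N)\ge\begin{cases}\exp\big(-CN^{\frac{D-3}{D-1}}\big)&\text{if }D\ge4,\\[2pt] N^{-1}(\ln N)^{-C}&\text{if }D=3.\end{cases}$$
The bound holds even if we count only rejected strings that have an accepted neighbor.

## 4 Sensitivity With a Margin

By Thm. 3.5, adjacent strings can receive opposite decisions at infinitely many lengths, with positive probability. We now show that almost every such transformer must leave some strings unclassified. Through Thm. 4.4 we assume $D\ge3$. Proofs are in Apps. D and E.

A **decoder** is a $\rho$-Lipschitz function from finite states to $[-1,1]$. Let $\operatorname{clip}(t)=\max(-1,\min(1,t))$. If the transformer has a margin, its rescaled and clipped read-out is a decoder that returns the decision, as $\pm1$, from the last state. Our plan is to move this decoder back to the input.

**Averaging over a bias makes a layer Lipschitz.** For a decoder $F$ and a ball $B\subset U$, define
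$$(S_B^\ell F)(s)=\operatorname{clip}\Big(2\operatorname{avg}_{b\in B}F(\Phi_b^\ell s)\Big).$$

**Lemma 4.1.** If $F$ is a decoder, so is $S_B^\ell F$.

**A decision cannot change across a thin set of biases.** We must show that averaging preserves the decisions. The next lemma says that if a decoder returns $\pm1$ on most of a ball, then one of the two signs dominates. It is a Poincaré-type estimate in the spirit of De Giorgi's isoperimetric lemma (De Giorgi, 1957).

**Lemma 4.2.** Let $F$ be a $\kappa$-Lipschitz decoder, $s$ a finite state, and $h(b)=F(\Phi_b^\ell s)$. If $|h|=1$ on all but a fraction $\eta$ of a ball $B$, then
$$|\operatorname{avg}_Bh|\ge1-\eta-2^{d+4}\sqrt D\,\kappa\sqrt\eta.$$

The right side depends on neither the state nor the radius of the ball.

**One ball works for all strings.** Consider the set of biases at which the decoder returns $\pm1$ on every string. At a density point of this set, Lem. 4.2 applies to all strings and all small radii simultaneously. As the radius grows from zero, none of the averages can cross zero. Density points play a similar role in Cassels's lemma in metric Diophantine approximation (Cassels, 1950).

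Call a ball **rational** if its radius and the coordinates of its center, in a fixed basis of $U$, are rational.

**Lemma 4.3.** Fix a layer $\ell$, a decoder $F$, and a countable set $\mathcal A$ of finite states. Almost every $b\in U$ has the following property. If $|F(\Phi_b^\ell s)|=1$ for all $s\in\mathcal A$, then some rational ball $B$ satisfies
$$(S_B^\ell F)(s)=F(\Phi_b^\ell s)\qquad\text{for all }s\in\mathcal A.$$

**Every long string has sensitivity zero.** Only countably many decoders arise from rational balls, so Lem. 4.3 can be iterated through the layers. This gives our main result, which we state for an arbitrary set of admissible inputs.

**Theorem 4.4.** Let $D\ge3$ and $L,H\ge1$, and fix $X\subseteq\{0,1\}^*$. For almost every $\theta$ satisfying $\inf_{x\in X}|T(\theta,x)|>0$, there is $\delta>0$ such that any $x,x'\in X$ with outputs of opposite sign satisfy:

(i) $\rho(s(x),s(x'))\ge\delta$;

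(ii) if both have length $N$, they differ in at least $\delta N$ positions.

In particular, outside one null set of parameters, a transformer that classifies all sufficiently long strings with some margin computes a function with
$$K_0(N)=2^N\qquad\text{for all sufficiently large }N.$$

Neither the linear distance nor the condition on the width can be improved. Let $X_\delta$ be the set of strings whose numbers of ones and zeros differ by at least $\delta(N+1)$, where $N$ is the length.

**Proposition 4.5.** Let $D\ge2$, $L,H\ge1$, $\xi>0$ and $0<\delta\le1/2$. For $p=0$ and a suitable $e$, all parameters in a nonempty open set compute MAJORITY on $X_\delta$ with margin $\xi$. If $D=2$, almost all of these parameters classify every string with margin $\xi$ and compute a non-constant function at every length $N\ge1$.

## 5 Implications

Throughout this section, $D\ge3$ and the depth is arbitrary.

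**Corollary 5.1.** For almost every $\theta$ and every $\xi>0$, the transformer fails to recognize MAJORITY at margin $\xi$ at every sufficiently large length.

Indeed, MAJORITY has nonzero sensitivity on a $\Theta(N^{-1/2})$ fraction of its inputs. Recognition would make all of them unstable, contrary to Thm. 3.4. Thus Conj. 5.5 of Kövér et al. (2026) is false at these widths.

The last part of Thm. 4.4 excludes all such target functions with one null set.

**Corollary 5.2.** The parameters that recognize, with some margin, some family $\{f_N\}$ that is non-constant for infinitely many $N$ form a null set.

Kövér et al. (Cor. 3.4) show that this set is empty when $\epsilon>0$. Setting $\epsilon=0$ therefore lifts their restriction only on a null set.

**Standard encodings.** Cor. 5.2 leaves room for languages that depend only on length, such as the strings of even length. Thm. 4.4(i) compares different lengths, and it excludes these languages for the usual encodings.

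**Corollary 5.3.** If $p$ is standard, then for almost every $\theta$, any language recognized with a margin is finite or cofinite.

See App. E for the proof.

## 6 Discussion

**Which initializations are covered?** The almost-everywhere statements hold under every distribution with a density on $\mathbb R^M$. This includes the uniform distribution on a compact set of positive volume. It also includes Gaussians of every variance, whereas Kövér et al. treat sufficiently small variances. The proofs need only that the biases $b_\ell$ have a joint density given $\psi$. They do not cover biases fixed at zero.

**Can the encodings be unbounded?** Boundedness is essential to Lem. 2.2. With unbounded encodings and length-scaled attention, the function that returns the first bit can have non-vanishing solution volume (Zhu & Chiang, 2026).

**What happens at a given length?** Our results are asymptotic, so they are consistent with transformers learning MAJORITY on inputs of moderate length. The density theorem gives no estimate for $\delta$ in Thm. 4.4, and the set $X$ must be chosen before $\theta$. Finding a quantitative version remains open.

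## 7 Conclusion

For width at least three and any depth, almost every transformer is stable on all but a vanishing fraction of long inputs. We determined the worst-case exponent of that fraction over bounded positional encodings. If the transformer also classifies every string with a margin, then almost surely every long string has sensitivity zero.

## References

Bhattamishra, S., Patel, A., Kanade, V., and Blunsom, P. Simplicity bias in transformers and their ability to learn sparse Boolean functions. *ACL*, 2023.

Bohbot, L., Letrouit, C., Peyré, G., and Vialard, F.-X. Token sample complexity of attention. arXiv:2512.10656, 2025.

Cassels, J. W. S. Some metrical theorems in Diophantine approximation. I. *Proc. Cambridge Philos. Soc.* 46, 1950.

Castin, V., Ablin, P., and Peyré, G. How smooth is attention? *ICML*, 2024.

Chiang, D. and Cholak, P. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

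De Giorgi, E. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.

Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.

Hahn, M. and Rofin, M. Why are sensitive functions hard for transformers? *ACL*, 2024.

Kövér, B., Butoi, A., Svete, A., Hahn, M., and Cotterell, R. Understanding the parameter space geometry of transformers encoding Boolean functions. *ICML*, 2026. arXiv:2606.08768.

MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.

Vuckovic, J., Baratin, A., and Tachet des Combes, R. A mathematical theory of attention. arXiv:2007.02876, 2020.

Zhu, Y. J. and Chiang, D. Exact-solution volume and length generalization in transformers. arXiv:2610.07676, 2026.

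## A Proofs of the Preliminary Lemmata

*Proof of Lem. 2.2.* The function $\varphi_\ell$ is smooth, so it is bounded and Lipschitz on $\mathcal B\times\mathcal B$. Each $a^{\ell h}$ is bounded below there by a positive constant. Hence the quotients in (1) are Lipschitz functions of their numerators and denominators. Since ReLU and linear maps are Lipschitz,
$$|g_\ell(u,\mu)-g_\ell(u',\mu')|\le|u-u'|+C\Big|\int\varphi_\ell(u,\cdot)\,d\mu-\int\varphi_\ell(u',\cdot)\,d\mu'\Big|.$$
Taking $u=u'$ gives (3). Integrating the Lipschitz bound for $\varphi_\ell$ against an optimal coupling gives (2). ∎

*Proof of Lem. 2.3.* Inequality (4) is immediate if $v=0$. Otherwise,
$$\Big|\frac u{|u|}-\frac v{|v|}\Big|\le\frac{|u-v|}{|u|}+|v|\,\Big|\frac1{|u|}-\frac1{|v|}\Big|\le\frac{2|u-v|}{|u|}.$$
The integrand in (5) decreases with the distance from $-g$. Among sets of measure $\eta\lambda(B)$, its integral is therefore largest on the ball about $-g$ of radius $\eta^{1/d}r$. In polar coordinates, that integral is $\frac d{d-q}\,\eta\lambda(B)\,(\eta^{1/d}r)^{-q}$. ∎

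We also record the properties of standard encodings used below.

**Lemma A.1.** Let $D\ge3$, let $p$ be standard, and let $\mathcal K$ be the closure of $\{p(n):n\ge1\}$. The measures $\frac1N\sum_{n\le N}\delta_{p(n)}$ converge in $\mathcal W$, and every tail of $(p(n))$ is dense in $\mathcal K$. The set $\mathcal K$ is connected and has $d$-dimensional Hausdorff measure zero.

*Proof.* This is clear for $p=0$. In the sinusoidal case, $p(n)$ is the image of $n\alpha$ under a smooth embedding of the torus $(\mathbb R/2\pi\mathbb Z)^{D/2}$. Here $D\ge4$, so $D/2<d$, which proves the last claim.

By the Kronecker–Weyl theorem, $(n\alpha)_{n\ge1}$ is equidistributed in the closed subgroup generated by $\alpha$. This gives the density of the tails and weak convergence of the measures. On a compact set, weak convergence implies convergence in $\mathcal W$.

The $\alpha_j$ are algebraic and $\pi$ is transcendental. For an integer vector $k$, it follows that $k\cdot\alpha\in2\pi\mathbb Z$ if and only if $k\cdot\alpha=0$. The closures of $\mathbb Z\alpha$ and $\mathbb R\alpha$ in the torus are thus annihilated by the same characters, so they are equal. The latter is connected. ∎

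## B Proof of Thm. 3.4

### B.1 The blowup of one state controls the output on others

*Proof of Lem. 3.1.* Let $\tau_\ell'$ be the token maps of $(y,\mu')$. Put $E_\ell(u)=|\tau'_\ell(u)-\tau_\ell(u)|$ and $\Delta=\Delta_s(\mu')$. Then $E_0=0$ and $E_\ell\le2R$.

Fix $\ell$ and abbreviate $\tau=\tau_{\ell-1}$ and $\tau'=\tau'_{\ell-1}$. Coupling $\tau'(v)$ with $\tau(v)$ for $v\sim\mu'$ gives
$$\mathcal W(\tau'_\#\mu',\tau_\#\mu')\le\int E_{\ell-1}\,d\mu'\le2\int E_{\ell-1}\,d\mu+2Rm.$$
By (2) and (3), respectively,
$$|g_\ell(\tau'(u),\tau'_\#\mu')-g_\ell(\tau(u),\tau_\#\mu')|\le\Lambda\Big(E_{\ell-1}(u)+2\int E_{\ell-1}\,d\mu+2Rm\Big),$$
$$|g_\ell(\tau(u),\tau_\#\mu')-g_\ell(\tau(u),\tau_\#\mu)|\le\Lambda\Delta.$$
Add these bounds and apply (4) with $G_\ell(u)+b_\ell$ in the denominator. For a constant $C_1\ge1$ and all $u\in\{y\}\cup\operatorname{supp}\mu$, we obtain
$$E_\ell(u)\le C_1z_\ell(u)\Big(E_{\ell-1}(u)+\int E_{\ell-1}\,d\mu+\Delta+m\Big).$$
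Since $\beta_{\ell-1}\ge1$, induction yields $E_\ell(u)\le(2C_1)^\ell\beta_\ell(u)(\Delta+m)$ for these $u$. The two outputs differ by at most $|w|E_L(y)$. ∎

### B.2 Moments of the averaged blowup

*Proof of Lem. 3.2.* The functions $G_\ell$ and $\beta_{\ell-1}$ depend only on the biases $b_1,\dots,b_{\ell-1}$. Condition on these. By (5) with $\eta=r=1$, the conditional $L^q$ norm of $1+z_\ell(u)$ is at most $A_q=1+(d/(d-q))^{1/q}$. Hence, by Minkowski's inequality,
$$\|\beta_\ell(u)\|_{L^q}\le A_q\Big\|\beta_{\ell-1}(u)+\int\beta_{\ell-1}\,d\mu\Big\|_{L^q}\le2A_q\sup_{v\in\mathcal B}\|\beta_{\ell-1}(v)\|_{L^q}.$$
It follows that $\|\beta(s)\|_{L^q}\le(2A_q)^L$. ∎

### B.3 The discrepancy is small on most strings

*Proof of Lem. 3.3.* Draw $x$ uniformly. The token maps of $\bar s_N$ do not depend on $x$ and take values in $\mathcal B$. For fixed $\ell$ and $u$,
$$\int\varphi_\ell(u,\tau_{\ell-1}(v))\,d\mu_x(v)=\frac1{N+1}\sum_{n=1}^{N+1}\varphi_\ell\big(u,\tau_{\ell-1}(e(x_n)+p(n))\big)$$
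is an average of independent, uniformly bounded vectors. Its expectation is the same integral against $\bar\mu_N$. By Hoeffding's inequality in each coordinate, it deviates from its expectation by more than $t/2$ with probability at most $C\exp(-cNt^2)$.

The deviation is Lipschitz in $u$, with a constant $C'\ge1$ independent of $x$, $N$ and the biases. Take a $t/(2C')$-net of $\mathcal B$ with $O(t^{-D})$ points. A union bound over the net and the layers proves the lemma. ∎

### B.4 Almost all strings are stable

*Proof of Thm. 3.4.* By monotonicity, it suffices to treat countably many pairs $(\xi,\gamma)$, so fix one. Countably many products of unit balls cover $U^L$, so we may draw the biases as in Lem. 3.2. Almost surely, all the states $\bar s_N$ and $s(x)$ are regular.

Suppose that $0<t\le1$ and $C_0\beta(\bar s_N)t<\xi$. Apply Lem. 3.1 with $m=0$. Every string with $\Delta_{\bar s_N}(\mu_x)\le t$ then satisfies $|T(\theta,x)-T(\theta,\bar s_N)|<\xi$. An unstable string must therefore have discrepancy above $t$, or have a neighbor that does. By Lem. 3.3,
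$$\operatorname{uns}_\xi(\theta,N)\le C(N+1)\,t^{-D}\exp(-cNt^2).\tag{6}$$

**Part (i).** We may assume $\gamma<1-2/d$. Choose $1\le q<d$ with $q(1/d+\gamma/4)>1$. By Lem. 3.2 and Markov's inequality,
$$\sum_N\mathbb P\big(\beta(\bar s_N)>N^{1/d+\gamma/4}\big)<\infty.$$
By Borel–Cantelli, almost surely (6) applies with $t=N^{-1/d-\gamma/3}$ for all large $N$. Since $Nt^2=N^{1-2/d-2\gamma/3}$, the right side of (6) is eventually at most $\exp(-N^{1-2/d-\gamma})$. Finally, $1-2/d=(D-3)/(D-1)$.

**Part (ii).** Here we use each string as its own reference. For any neighbor $x'$ of $x$, the measure $\mu_{x'}$ arises from $\mu_x$ by moving mass $1/(N+1)$. Thus Lem. 3.1 applies to $s(x)$ with $m=1/(N+1)$ and discrepancy $O(1/N)$. An unstable $x$ must consequently have $\beta(s(x))\ge c\xi N$.

Lem. 3.2 now gives $\mathbb E\operatorname{uns}_\xi(\theta,N)=O(N^{-q})$ for every $1\le q<2$. Choose $q>2-\gamma$. Then
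$$\mathbb P\big(\operatorname{uns}_\xi(\theta,N)>N^{-1+\gamma}\big)=O(N^{1-\gamma-q})$$
is summable, and Borel–Cantelli applies.

**Part (iii).** By (6) with a constant $t$, it is enough to show that $\limsup_N\beta(\bar s_N)<\infty$ almost surely.

All input vectors lie in the compact set $\mathcal K'=\bigcup_a(e(a)+\mathcal K)$. By Lem. A.1, $\mathcal K'$ has $d$-dimensional Hausdorff measure zero, and $\bar\mu_N$ converges to a measure $\bar\mu_\infty$ on $\mathcal K'$. The maps $\tau_\ell$, $G_\ell$ and $z_\ell$ depend only on the measure in a state. We mark those of $\bar\mu_N$ and $\bar\mu_\infty$ by superscripts.

We prove by induction that, almost surely, $\tau_\ell^\infty$ is Lipschitz on $\mathcal K'$ and $\tau_\ell^N\to\tau_\ell^\infty$ uniformly there. This holds for $\ell=0$. If it holds for $\ell-1$, then
$$\mathcal W\big((\tau^N_{\ell-1})_\#\bar\mu_N,(\tau^\infty_{\ell-1})_\#\bar\mu_\infty\big)\le\sup_{\mathcal K'}|\tau^N_{\ell-1}-\tau^\infty_{\ell-1}|+\operatorname{Lip}(\tau^\infty_{\ell-1})\,\mathcal W(\bar\mu_N,\bar\mu_\infty)\to0.$$
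By (2), $G_\ell^\infty$ is Lipschitz on $\mathcal K'$ and $G_\ell^N\to G_\ell^\infty$ uniformly there.

The image $G_\ell^\infty(\mathcal K')$ is a compact null subset of $U$, and it does not depend on $b_\ell$. Almost surely, $-b_\ell$ is at positive distance from it. By (4), this completes the induction. It also bounds $z_\ell^N$ on $\mathcal K'$ uniformly for large $N$, and hence bounds $\beta(\bar s_N)$. ∎

## C Proof of Thm. 3.5

We use the following observation here and in App. E. A layer whose parameters are all zero fixes every vector of $U$ of norm $\sqrt D$. For parameters near zero, its MLP output is uniformly small, so the layer moves such vectors by a uniformly small amount. We set all parameters of layers $2,\dots,L$ to zero in our base point $\theta^*$.

*Step 1: The encoding.* Identify $U$ with $\mathbb R^d$ through an orthonormal basis $v_1,\dots,v_d$. Let
$$e(0)=0,\qquad e(1)=\mathbf 1,\qquad e(\mathrm{EOS})=-\mathbf 1.$$
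For $1\le j\le d$, put $p(n)=v_j$ when $n\equiv j\pmod D$, and call these positions class $j$. Put $p(Di)=\zeta_i$, where $\zeta_1,\zeta_2,\dots$ are independent and uniform on the unit ball of $U$. We fix a realization at the end.

Consider lengths $N=Dk-1$. Each class has $k$ positions. The remaining $k-1$ input bits, at positions $D,\dots,D(k-1)$, are called auxiliary. The EOS vector is $y_{\zeta_k}$, where $y_\zeta=-\mathbf 1+\zeta$.

If class $j$ contains $m_j$ ones, put $t_j=m_j/k-1/2$. Let $\nu$ be the law of $e(a)+\zeta_1$ for an independent fair bit $a$, and define
$$\mu^t=\frac1D\sum_{j=1}^d\Big[\big(\tfrac12+t_j\big)\delta_{\mathbf 1+v_j}+\big(\tfrac12-t_j\big)\delta_{v_j}\Big]+\frac1D\,\nu.$$
Then $\int\varphi_1(y_{\zeta_k},\cdot)\,d\mu_x=\int\varphi_1(y_{\zeta_k},\cdot)\,d\mu^t+\varepsilon$, where
$$\varepsilon=\frac1{Dk}\Big[\sum_{i<k}\varphi_1\big(y_{\zeta_k},e(x_{Di})+\zeta_i\big)+\varphi_1(y_{\zeta_k},y_{\zeta_k})\Big]-\frac1D\int\varphi_1(y_{\zeta_k},\cdot)\,d\nu.\tag{7}$$
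This error depends on $x$ only through the auxiliary bits.

Define $\Gamma(\theta,\zeta,t,\varepsilon)\in U$ by evaluating (1) for $\ell=1$ at $u=y_\zeta$, with the integrals replaced by $\int\varphi_1(y_\zeta,\cdot)\,d\mu^t+\varepsilon$, and adding $b_1$. The first-layer EOS activation on $x$ is exactly $\operatorname{LN}(\Gamma(\theta,\zeta_k,t,\varepsilon))$.

*Step 2: The base point.* In the first layer of $\theta^*$, give one head
$$K=V=I,\qquad Q=-\frac{\ln3}{D^2}\mathbf 1\mathbf 1^\top,$$
and give the other heads zero matrices. Set $W_1=W_2=I$, $\phi_1=(R+1)\mathbf 1$ and $\phi_2=-\frac1D\sum_jv_j$.

All ReLU inputs are strictly positive, so $\Gamma$ is smooth near $(\theta^*,0,0,0)$. The query $y_\zeta$ gives unnormalized attention weight $3$ to ones and $1$ to zeros. Since $\mathbb E\zeta_1=0$,
$$\Gamma(\theta^*,\zeta,t,0)=\zeta+\frac{\sum_j(1+t_j)v_j}{D+\sum_jt_j}-\frac1D\sum_jv_j.$$
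At $(\theta^*,0,0,0)$ we thus have $\Gamma=0$ and $\partial_\zeta\Gamma=I$. The matrix $J=\partial_t\Gamma$ has entries $\delta_{ij}/D-1/D^2$. Its eigenvalues are $1/D$ and $1/D^2$, so it is invertible.

The implicit function theorem gives smooth, locally unique functions $\hat\zeta(\theta)$ and $\hat t(\theta,\zeta,\varepsilon)$, vanishing at the base point, with
$$\Gamma(\theta,\hat\zeta(\theta),0,0)=0,\qquad\Gamma(\theta,\zeta,\hat t(\theta,\zeta,\varepsilon),\varepsilon)=0.$$
Uniqueness gives $\hat t(\theta,\hat\zeta(\theta),0)=0$. Hence, near the base point,
$$|\hat t(\theta,\zeta,\varepsilon)|\le C\big(|\zeta-\hat\zeta(\theta)|+|\varepsilon|\big).\tag{8}$$

*Step 3: Adjacent counts with opposite decisions.* For $a\in\mathbb R^d$, put $l(a)=4a_1+a_2$, and let $A=\sqrt d+5$. Complete $\theta^*$ by setting $\omega=0$ and choosing $w^*\in U$ with $(w^*)^\top Ja=2\xi A\,l(a)$ for all $a$. On the compact set
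$$\mathcal C=\{a:\ |a|\le A,\ |l(a)|\ge3/2\},$$
the number $(w^*)^\top\operatorname{LN}(Ja)$ has the sign of $l(a)$ and absolute value at least $3\xi$.

For $a\in\mathcal C$, we have $\Gamma(\theta,\zeta,\hat t+a/k,\varepsilon)=\bar Ja/k$, where $\bar J$ is the mean of $\partial_t\Gamma$ on the segment from $\hat t$ to $\hat t+a/k$. As $(\theta,\zeta,\varepsilon,1/k)\to(\theta^*,0,0,0)$, the matrix $\bar J$ tends to $J$ uniformly in $a$. Normalization removes the factor $1/k$, and the later layers tend to the identity.

Consequently, there is a neighborhood $\mathcal N$ of $(\theta^*,0,0,0)$ with the following property. If $(\theta,\zeta_k,\varepsilon,1/k)\in\mathcal N$, then (8) holds, and every string with $t=\hat t+a/k$ and $a\in\mathcal C$ is classified with margin $\xi$ according to the sign of $l(a)$.

Integer counts $m_j$ correspond to vectors $a=k(t-\hat t)$ in a translate of $\mathbb Z^d$. Choose one with all $|a_j|\le1/2$, so that $|l(a)|\le5/2$. Decrease $a_2$ by an integer between $0$ and $4$ to obtain $l(a)\in[-5/2,-3/2]$. Increasing $a_1$ by one then gives a vector $a'$ with $l(a')\in[3/2,5/2]$.

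Both $a$ and $a'$ lie in $\mathcal C$. If $\mathcal N$ is small, their counts lie strictly between $0$ and $k$. Every string with the given auxiliary bits and the counts of $a$ is rejected, and flipping any zero in class $1$ makes it accepted. For these counts,
$$|t|\le|\hat t|+A/k.\tag{9}$$

*Step 4: Infinitely many suitable lengths.* Choose an open neighborhood $O$ of $\theta^*$ such that, for $\theta\in O$, we have $|\hat\zeta(\theta)|<1$ and $(\theta,\hat\zeta(\theta),0,0)$ is interior to $\mathcal N$. Fix $\theta\in O$.

The events $|\zeta_k-\hat\zeta(\theta)|\le k^{-1/d}$ are independent and have probability $1/k$ for large $k$. By the second Borel–Cantelli lemma, almost surely infinitely many occur.

For such $k$, replacing the query $y_{\zeta_k}$ by $\hat y=y_{\hat\zeta(\theta)}$ changes (7) by $O(k^{-1/d})$. The vectors
$$\tfrac12\big[\varphi_1(\hat y,\zeta_i)+\varphi_1(\hat y,\mathbf 1+\zeta_i)\big]$$
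are bounded and i.i.d., with mean $\int\varphi_1(\hat y,\cdot)\,d\nu$. By the law of the iterated logarithm, almost surely their average over $i<k$ is within $O(\sqrt{\ln\ln k/k})$ of this mean.

Given the $\zeta_i$, Chebyshev's inequality shows that at least half of the auxiliary assignments put $\varepsilon$ within $O(k^{-1/2})$ of its mean over assignments. For these assignments,
$$|\varepsilon|=O\big(k^{-1/d}+\sqrt{\ln\ln k/k}\big).$$
Step 3 therefore applies to them once $k$ is large. By (8) and (9), the counts it selects satisfy
$$k|t|^2=O\big(k^{1-2/d}+\ln\ln k\big).$$

*Step 5: Counting strings.* Let $H_2$ denote binary entropy. For $0<m<k$ we have $\binom km\ge(2k)^{-1/2}2^{kH_2(m/k)}$ (MacWilliams & Sloane, 1977, Ch. 10, Lem. 7). The inequality $\ln(1+u)\le u$ gives $(1-H_2(\frac12+t_j))\ln2\le4t_j^2$.

Hence the selected counts occur in at least a fraction $(2k)^{-d/2}\exp(-4k|t|^2)$ of the assignments to the $d$ classes. Summing over the suitable auxiliary assignments, the fraction of rejected strings with an accepted neighbor is at least
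$$\tfrac12(2k)^{-d/2}\exp\big(-C(k^{1-2/d}+\ln\ln k)\big).$$
Since $N=Dk-1$, this is the claimed bound, both for $d=2$ and for $d\ge3$.

For each $\theta\in O$, the conclusion thus holds for almost every sequence $(\zeta_i)$. The set $O$ does not depend on the sequence. By Fubini's theorem, some sequence works for almost every $\theta\in O$. ∎

## D Proof of Thm. 4.4

In this appendix $d\ge2$, so $d/(d-1)\le2$. In the three lemmata we drop the layer index.

### D.1 Averaging over a bias makes a layer Lipschitz

*Proof of Lem. 4.1.* Let $F$ be $\kappa$-Lipschitz and let $B$ have radius $r$. Take finite states $s=(y,\mu)$ and $s'=(y',\mu')$. By (2), (4) and (5), for all $u,u'\in\mathcal B$,
$$\operatorname{avg}_{b\in B}\big|\operatorname{LN}(g(u,\mu)+b)-\operatorname{LN}(g(u',\mu')+b)\big|\le\frac{4\sqrt D\Lambda}r\big(|u-u'|+\mathcal W(\mu,\mu')\big).$$
Apply this once with $(u,u')=(y,y')$. Then integrate it against an optimal coupling of $\mu$ and $\mu'$. For each $b$, the image of that coupling is a coupling of the two output measures. Adding the two bounds gives
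$$\operatorname{avg}_{b\in B}\rho(\Phi_bs,\Phi_bs')\le\frac{4\sqrt D\Lambda}r\big(|y-y'|+3\mathcal W(\mu,\mu')\big).$$
Thus $S_BF$ is Lipschitz with constant $24\sqrt D\Lambda\kappa/r$. ∎

### D.2 A decision cannot change across a thin set of biases

*Proof of Lem. 4.2.* Write $s=(y,\mu)$, let $B$ have radius $r$, and put $A=\{b\in B:|h(b)|<1\}$. The set
$$Z(s)=\{-g(u,\mu):u\in\{y\}\cup\operatorname{supp}\mu\}$$
is finite. By (4), for $b\notin Z(s)$ and all $b'\in U$,
$$|h(b)-h(b')|\le\Psi(b)\,|b-b'|,\qquad\Psi(b)=2\sqrt D\,\kappa\int\frac{d(\delta_y+\mu)(u)}{|g(u,\mu)+b|}.\tag{10}$$
The measure $\delta_y+\mu$ has mass $2$. By (5) with $q=1$, and since $\eta^{1-1/d}\le\sqrt\eta$,
$$\frac1{\lambda(B)}\int_A\Psi\le\frac{8\sqrt D\,\kappa\sqrt\eta}r.\tag{11}$$

Draw $b,b'$ independently and uniformly from $B$, and put $b(t)=(1-t)b+tb'$. Because $d\ge2$, this segment almost surely misses $Z(s)$. On such a segment $\Psi$ is bounded, so $t\mapsto h(b(t))$ is Lipschitz.

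Its derivative, where it exists, has absolute value at most $2r\Psi(b(t))$. If $0<t<1$ and $b(t)\notin A$, the function attains an extreme value $\pm1$ at $t$, so the derivative there is zero whenever it exists. Therefore
$$|h(b)-h(b')|\le2r\int_0^1(\mathbb 1_A\Psi)(b(t))\,dt.$$

For $t\ge1/2$ and given $b$, the point $b(t)$ is uniform on a ball of radius $tr$ inside $B$. Its density is thus at most $2^d/\lambda(B)$. By symmetry, the same bound holds for $t\le1/2$. Taking expectations and using (11),
$$\operatorname{avg}_B\big|h-\operatorname{avg}_Bh\big|\le\mathbb E|h(b)-h(b')|\le2^{d+4}\sqrt D\,\kappa\sqrt\eta.$$
Since $\operatorname{avg}_B|h|\ge1-\eta$, the triangle inequality finishes the proof. ∎

### D.3 One ball works for all strings

*Proof of Lem. 4.3.* Let $F$ be $\kappa$-Lipschitz and put $h_s(b)=F(\Phi_bs)$. The set
$$E=\{b\in U:\ |h_s(b)|=1\text{ for all }s\in\mathcal A\}$$
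is Borel. By Lebesgue's density theorem, almost every $b\in E$ satisfies
$$\eta(r):=\frac{\lambda(B(b,r)\setminus E)}{\lambda(B(b,r))}\to0\qquad\text{as }r\to0.$$
Fix such a point $b$ outside the countable set $\bigcup_{s\in\mathcal A}Z(s)$. Choose $r_0>0$ so that
$$\eta(r)+2^{d+4}\sqrt D\,\kappa\sqrt{\eta(r)}\le\tfrac14\qquad\text{for all }0<r\le r_0.$$
This choice does not involve any individual state.

For $s\in\mathcal A$, put $m_s(r)=\operatorname{avg}_{B(b,r)}h_s$. Lem. 4.2 gives $|m_s(r)|\ge3/4$ on $(0,r_0]$. The function $m_s$ is continuous there because $h_s$ is bounded, so its sign is constant. By (10), $h_s$ is continuous at $b$, so $m_s(r)\to h_s(b)\in\{-1,1\}$ as $r\to0$. Hence
$$h_s(b)\,m_s(r_0)\ge\tfrac34\qquad\text{for every }s\in\mathcal A.$$

Choose a rational ball $B$ whose uniform density is within $1/4$ in $L^1$ of that of $B(b,r_0)$. Since $|h_s|\le1$, we get $h_s(b)\operatorname{avg}_Bh_s\ge1/2$ for every $s\in\mathcal A$. This means that $\operatorname{clip}(2\operatorname{avg}_Bh_s)=h_s(b)$. ∎

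### D.4 Every long string has sensitivity zero

*Proof of Thm. 4.4.* Fix $\psi$. Let $s_\ell(x)$ be the state of $x$ after $\ell$ layers. It depends only on the biases $b_1,\dots,b_\ell$, and $s_0(x)=s(x)$.

*Step 1: Countably many decoders.* Define
$$\mathcal F_L=\big\{(y,\mu)\mapsto\operatorname{clip}\big(k(w^\top y+\omega)\big):k\in\mathbb N\big\},$$
$$\mathcal F_{\ell-1}=\{S_B^\ell F:\ F\in\mathcal F_\ell,\ B\text{ a rational ball}\}.$$
By Lem. 4.1, these are countable families of decoders. They depend on $\psi$, but not on any of $b_1,\dots,b_L$.

*Step 2: The null set.* For $1\le\ell\le L$ and $F\in\mathcal F_\ell$, let $\mathcal E_{\ell,F}\subseteq U^L$ be the set of biases for which both of the following hold:

- $|F(s_\ell(x))|=1$ for all $x\in X$;
- no $F'\in\mathcal F_{\ell-1}$ satisfies $F'(s_{\ell-1}(x))=F(s_\ell(x))$ for all $x\in X$.

This set is Borel, since it is defined by countably many Borel conditions. Fix all biases except $b_\ell$. Lem. 4.3, applied with $\mathcal A=\{s_{\ell-1}(x):x\in X\}$, shows that the corresponding slice of $\mathcal E_{\ell,F}$ is null. By Fubini's theorem, $\mathcal E_{\ell,F}$ is null. So is the countable union $\mathcal E$ of all these sets.

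*Step 3: From the read-out to the input.* Suppose the biases lie outside $\mathcal E$ and $\inf_{x\in X}|T(\theta,x)|>0$. Taking $k$ large gives $F_L\in\mathcal F_L$ with $F_L(s_L(x))=\operatorname{sign}T(\theta,x)$ on $X$. Using Step 2 for $\ell=L,\dots,1$, we obtain $F_0\in\mathcal F_0$ with
$$F_0(s(x))=\operatorname{sign}T(\theta,x)\qquad\text{for all }x\in X.$$

Let $\kappa>0$ be a Lipschitz constant of $F_0$. Strings of $X$ with opposite signs satisfy $\rho(s(x),s(x'))\ge2/\kappa$, which is (i). If they both have length $N$ and differ in $j$ positions, then coupling equal positions gives
$$\frac2\kappa\le\rho(s(x),s(x'))\le\frac{j\,|e(1)-e(0)|}{N+1}\le\frac{2Rj}N.$$
Thus both (i) and (ii) hold with $\delta=1/(R\kappa)$.

*Step 4: All long strings.* Apply the result to $X=\bigcup_{N\ge N_0}\{0,1\}^N$ for each $N_0$, and take the union of these countably many null sets. Outside it, suppose the transformer classifies all sufficiently long strings with a margin. By (ii), neighbors receive the same decision once $N$ is large enough that $\delta N>1$. Hence $K_0(N)=2^N$. ∎

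## E Proofs of Prop. 4.5 and Cor. 5.3

*Proof of Prop. 4.5.* Take a unit vector $v\in U$, and set $e(1)=v$, $e(0)=-v$ and $e(\mathrm{EOS})=0$. In the first layer, give one head $V=I$, and set $W_1=W_2=I$ and $\phi_1=(R+1)\mathbf 1$. Let $w=2\xi v$, and set all other parameters to zero.

If $x$ has $n_1$ ones and $n_0$ zeros, the vector normalized at EOS in the first layer is
$$\frac{n_1-n_0}{N+1}\,v.$$
On $X_\delta$ its norm is at least $\delta$, and the output is $2\xi\sqrt D\operatorname{sign}(n_1-n_0)$. Expression (1) is continuous in the parameters, uniformly in $u$ and $\mu$. By (4) and the observation at the start of App. C, all parameters in a small open neighborhood compute MAJORITY on $X_\delta$ with margin $\xi$.

If $D=2$, then $U=\mathbb Rv$. For almost every parameter vector, the final EOS activation on every string is $\pm\sqrt2\,v$. In a small enough neighborhood, every string is therefore classified with margin $\xi$. For $N\ge1$, the strings $0^N$ and $1^N$ belong to $X_\delta$ and receive opposite decisions. ∎

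*Proof of Cor. 5.3.* Take $\theta$ outside the null set of Thm. 4.4 for $X=\{0,1\}^*$, and suppose it recognizes a language with a margin. For large $N$, all strings of length $N$ receive the same label $c_N\in\{0,1\}$.

By Lem. A.1, the measures $\mu_{0^N}$ converge in $\mathcal W$. Let $\delta$ be as in Thm. 4.4. Choose $N_1$ so that, for all $N,N'\ge N_1$, the labels are defined and $\mathcal W(\mu_{0^N},\mu_{0^{N'}})\le\delta/2$. By Thm. 4.4(i),
$$c_N\ne c_{N'}\quad\Longrightarrow\quad|p(N+1)-p(N'+1)|\ge\delta/2.$$

The closures of the two sets $\{p(N+1):N\ge N_1,\ c_N=i\}$, for $i=0,1$, are therefore disjoint. By Lem. A.1, their union is the connected set $\mathcal K$, so one of them is empty. Hence $c_N$ is eventually constant, and the language is finite or cofinite. ∎
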